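\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Ran}{\mathcal R}
\newcommand{\Ker}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp perturbation bounds and continuity of the Moore--Penrose metric
generalized inverse in reflexive strictly convex Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be real, infinite-dimensional, reflexive and strictly convex
Banach spaces. We determine, up to absolute constants, the modulus of continuity
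of the Moore--Penrose metric generalized inverse $T\mapsto T^M$ on the operators
from $X$ to $Y$ with reduced minimum modulus at least one. No quasi-additivity is
assumed. The supremum of the H\"older exponents of this map, over all equivalent
strictly convex norms, is
$$
\min\Big\{\frac1{q_X-1},\ \frac{p_Xp_Y}{q_Xq_Y},\ \frac{p_X}{q_X(q_Y-1)}\Big\},
$$
where $p$ and $q$ denote the indices of uniformly smooth and uniformly convex
renorming. For $X=Y=L^p$ it equals $p^2/4$ if $1<p\le2$ and $2/(p(p-1))$ if
$2\le p<\infty$, and the usual norm attains it. We also characterize the
operators at which $T\mapsto T^M$ is continuous under stable perturbations, and
the spaces $X$ for which this holds at every quotient map. These spaces are
superreflexive, but need not be uniformly convex.

\medskip
\noindent 2020 {\it Mathematics Subject Classification\/}: Primary 47A05, 47A55;
Secondary 46B20, 46B03, 41A65

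\noindent{\it Key words}: Metric generalized inverse, stable perturbation, metric
projection, superreflexivity, best approximate solution
\end{abstract}

\section{Introduction}

All Banach spaces in this paper are real. The letters $X$ and $Y$ stand for
reflexive strictly convex spaces, which are infinite-dimensional except possibly
in Section 5. We write $\Ker(T)$ and $\Ran(T)$ for the kernel and the range of a
bounded linear operator $T\colon X\to Y$, and $CR(X,Y)$ for the set of nonzero
such operators with closed range. For $T\in CR(X,Y)$ and $b\in Y$, exactly one
minimizer of $\|Tx-b\|$ has least norm. It is denoted by $T^Mb$. The homogeneous,
usually nonlinear, map $T^M$ is the Moore--Penrose metric generalized inverse of
$T$. The notion goes back to Nashed and Votruba \cite{NV} and, in this form, to
H.~Wang and Y.~Wang \cite{WW}.

In Hilbert spaces $T^M$ is the Moore--Penrose inverse $T^\dagger$, whose
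perturbation theory rests on two facts. One is Wedin's inequality \cite{We},
$$
\|S^\dagger-T^\dagger\|\le C\max\{\|S^\dagger\|,\|T^\dagger\|\}^2\,\|S-T\|.
$$
The other is the continuity theorem of Stewart \cite{St} and Izumino \cite{Iz}:
if $T_n\to T$, then $T_n^\dagger\to T^\dagger$ precisely when the reduced minimum
moduli $\gamma(T_n)$ stay away from zero.

Cao and Xue \cite{CX1,CX2} developed a perturbation theory for $T^M$ under the
hypothesis that $T^M$ is quasi-additive on suitable subspaces, which lets one
calculate almost as if $T^M$ were linear. In smooth spaces they decided when
$(T+\delta T)^M=T^M(I+\delta TT^M)^{-1}$, and they derived error bounds for
operator equations. Further upper estimates, in terms of gaps or in $L^p$, are
given in \cite{Du,DC,CX3}. Linearity of the metric projection onto the kernel is
still assumed for the iterative methods of the recent paper \cite{MH}. For metric
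projections themselves, estimates through the moduli of convexity and smoothness
are due to Bj\"ornest{\aa}l \cite{Bj} and Alber \cite{Al}, and the dependence on
the subspace was studied by Kro\'o and Pinkus \cite{KP}.

These works lead to three questions about the fully nonlinear case. What is the
correct form of Wedin's inequality for given norms on $X$ and $Y$? How much can
be gained by changing the norms? At which operators, and in which spaces, does
the continuity theorem survive? We answer all three. Put
\begin{equation}\label{W}
W_{X,Y}(\eps)=\sup\{\|S^M-T^M\| : S,T\in CR(X,Y),\ \gamma(S),\gamma(T)\ge1,\
\|S-T\|\le\eps\}.
\end{equation}
Wedin's inequality says that $W_{X,Y}(\eps)=O(\eps)$ for Hilbert spaces.

In Section 3 we attach two moduli $\omega$ and $\eta$ to the duality mapping of a
norm. We prove that, for $0<\eps\le1$, the number $W_{X,Y}(\eps)$ lies between two
absolute multiples of
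$$
\eta_X(\eps)+\omega_X\big(\omega_Y(\eps)+\eta_Y(\eps)\big)
$$
(Theorem \ref{exact}). So the losses caused by the two spaces compound, and this
happens already for well-conditioned operators of rank two. The formula
identifies the norms for which Wedin's inequality holds.

In Section 4 we show that $W_{X,Y}(\eps)\ge c\,\eps^{\Theta}$ for $0<\eps\le1$,
where $\Theta$ is the isomorphic invariant displayed in the abstract and $c>0$ is
absolute. Every exponent below $\Theta$ can be reached by renorming (Theorem
\ref{exponent}). We have $\Theta>0$ exactly when both spaces are superreflexive.

In Section 5 we prove that the continuity theorem holds at $T$ if and only if $X$
is uniformly convex along $\Ker(T)$ and $Y$ is uniformly convex along $\Ran(T)$,
in a sense defined there (Theorem \ref{cont}). We then characterize the spaces
that have this property along every closed subspace (Theorem \ref{spaces}).
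Section 6 applies the estimates to best approximate solutions of $Tx=b$ and gives
the sharp exponents in $L^p$. To our knowledge, the two-sided formula, the value
of $\Theta$ and the two characterizations of continuity are new.

\section{Preliminaries}

We write $A\lesssim B$ if $A\le CB$ with an \emph{absolute} constant $C$, and
$A\asymp B$ if also $B\lesssim A$. The closed unit ball of $Z$ is $B_Z$, and
$\hat x=x/\|x\|$. In every normed space,
\begin{gather}
\|\hat x-\hat y\|\le 2\|x-y\|/\max\{\|x\|,\|y\|\}\qquad(x,y\ne0),\label{hat}\\
\|au+bv\|\ge\tfrac12\max\{|a|,|b|\}\min\{\|u+v\|,\|u-v\|\}
\qquad(\|u\|=\|v\|=1).\label{two}
\end{gather}
The first inequality is standard. For the second we may assume $a\ge-b\ge0$. Then
$a+b\le\|au+bv\|$ and $a(u-v)=(au+bv)-(a+b)v$.

We say that $f\in X^*$ \emph{norms} $x\neq0$ if $\|f\|=1$ and $f(x)=\|x\|$. Let
$\Pi(X)$ be the set of pairs $(x,f)$ such that $\|x\|=1$ and $f$ norms $x$. Each
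unit functional norms exactly one unit vector.

For a closed subspace $M\subset X$, let $\pi_Mx$ be the point of $M$ nearest to
$x$. The map $\pi_M$ is homogeneous, $\|\pi_Mx\|\le2\|x\|$, and
$\pi_M(x+m)=\pi_Mx+m$ for $m\in M$. By the Hahn--Banach theorem, a vector $x\ne0$
satisfies $\pi_Mx=0$ if and only if some $f\in M^\perp$ norms $x$. The map
$$
\sigma_M\colon X/M\to X,\qquad \sigma_M(x+M)=x-\pi_Mx,
$$
is homogeneous and preserves norms.

\begin{defn}[cf.\ \cite{WW,CX1}]
For $T\in CR(X,Y)$ and $b\in Y$, the vector $T^Mb$ is the unique $x\in X$ with
$Tx=\pi_{\Ran(T)}b$ and $\pi_{\Ker(T)}x=0$. The norm of a homogeneous map is the
supremum of the norms of its values on the unit ball. The reduced minimum modulus
of $T$ and the gap between closed subspaces are
$$
\gamma(T)=\inf\{\|Tx\|:\dist(x,\Ker(T))=1\},\qquad
\delta(M,N)=\sup_{x\in B_M}\dist(x,N).
$$
\end{defn}

For $S,T\in CR(X,Y)$ the definitions give
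$\gamma(T)^{-1}\le\|T^M\|\le2\gamma(T)^{-1}$ and
\begin{equation}\label{gap}
\delta(\Ker(T),\Ker(S))\le\frac{\|S-T\|}{\gamma(S)},\qquad
\delta(\Ran(T),\Ran(S))\le\frac{\|S-T\|}{\gamma(T)}.
\end{equation}

\begin{defn}\label{moduli}
For $t>0$ put
\begin{align*}
\omega_X(t)&=\sup\{\|x-y\|:(x,f),(y,g)\in\Pi(X),\
\dist(x-y,\ker f\cap\ker g)\le t\},\\
\eta_X(t)&=\sup\{\|x-y\|:(x,f),(y,g)\in\Pi(X),\ \|f-g\|\le t\},
\end{align*}
and
$$
\Omega_X=\omega_X+\eta_X,\qquad \Phi_{X,Y}(t)=\eta_X(t)+\omega_X(\Omega_Y(t)).
$$
\end{defn}

Let $\delta_Z$ and $\rho_Z$ be the usual moduli of convexity and smoothness of an
infinite-dimensional Banach space $Z$. The norm is \emph{$p$-smooth} if
$\rho_Z(t)\le Ct^p$ for some $C$, and \emph{$q$-convex} if $\delta_Z(t)\ge ct^q$
for some $c>0$. Set
\begin{align*}
p_Z&=\sup\{p\ge1:Z\text{ has an equivalent $p$-smooth norm}\},\\
q_Z&=\inf\{q<\infty:Z\text{ has an equivalent $q$-convex norm}\}.
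\end{align*}
Then $1\le p_Z\le2\le q_Z\le\infty$. We use the convention $1/\infty=0$. For a
function $\varphi$ on $Z$ write
$$
\Delta_u\varphi(z)=\tfrac12\big(\varphi(z+u)+\varphi(z-u)\big)-\varphi(z).
$$

\begin{lem}[cf.\ \cite{BCL,En,LT2,Pi}]\label{known}
Let $1<p\le2\le q<\infty$.
\begin{enumerate}
\item[$(1)$] The norm is $p$-smooth if and only if
$\Delta_u\|\cdot\|^p(z)\le C\|u\|^p$ for some $C$ and all $z,u$. It is $q$-convex
if and only if $\Delta_u\|\cdot\|^q(z)\ge c\|u\|^q$ for some $c>0$ and all $z,u$.
\item[$(2)$] A norm is $p$-smooth if and only if its dual is $p/(p-1)$-convex.
Hence $1/p_{Z^*}+1/q_Z=1$ for reflexive $Z$.
\item[$(3)$] Each of the conditions $p_Z>1$ and $q_Z<\infty$ is equivalent to the
superreflexivity of $Z$.
\end{enumerate}
\end{lem}

By (1), applied to an $\ell^p$- or $\ell^q$-sum with $\mathbb R$, a closed
hyperplane has the same indices as the whole space.

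By a \emph{martingale} we mean a $Z$-valued martingale $G=(G_k)_{k=0}^\ell$ on a
finite filtered probability space, with $G_0=0$. Its steps are $d_k=G_k-G_{k-1}$
and its last value is denoted by $G_\infty$. Let $A_k$ be the union of those atoms
of $\mathcal F_{k-1}$ on which $d_k$ is not identically zero, and put
$$
\nu(G)=\sum_k\mathbb P(A_k),\qquad V_p(G)=\sum_k\E\|d_k\|^p.
$$
Thus $\nu(G)$ is the expected number of active steps. We call $G$ \emph{dyadic} if
its filtration is generated by independent random signs. In that case $\|d_k\|$
is $\mathcal F_{k-1}$-measurable.

If $\varphi$ is convex and continuous, choose a subgradient $k_z$ at each $z$ and
put $D_\varphi(z;v)=\varphi(z+v)-\varphi(z)-k_z(v)$. Then
$0\le D_\varphi(z;v)\le2\Delta_v\varphi(z)$, and
\begin{equation}\label{tele}
\E\varphi(z+G_\infty)-\varphi(z)=\sum_k\E\big[1_{A_k}D_\varphi(z+G_{k-1};d_k)\big].
\end{equation}

\section{The exact perturbation modulus of the Moore--Penrose metric generalized
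inverse}

Four lemmas precede the main theorem of this section. The first collects the
properties of $\omega_X$ and $\eta_X$.

\begin{lem}\label{basic}
Let $t>0$.
\begin{enumerate}
\item[$(1)$] $\omega_X(t)$ is the supremum of $\|\sigma_N\xi-\sigma_N\zeta\|$ over
all closed subspaces $N$ and all unit vectors $\xi,\zeta\in X/N$ with
$\|\xi-\zeta\|\le t$. Subspaces of codimension two suffice.
\item[$(2)$] If $\lambda$ is $\omega_X$ or $\eta_X$, then
$\lambda(Kt)\le4K\lambda(t)$ for $K\ge1$, and $\lambda(t)\ge t/4$ for $t\le2$.
\item[$(3)$] If $(x,f),(y,g)\in\Pi(X)$ and $f\ne g$, then
$$
\frac{(f-g)(x-y)}{\|f-g\|}\le\dist(x-y,\ker f\cap\ker g)
\le4\,\frac{(f-g)(x-y)}{\|f-g\|}.
$$
\item[$(4)$] If $\|z\pm u\|\le1$ and $\|z\|\ge1-t\|u\|$, then
$\|u\|\le\eta_X(8t)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The vectors $\sigma_N\xi$ and $\sigma_N\zeta$ are normed by some
$f,g\in N^\perp$, and $N\subset\ker f\cap\ker g$. So the supremum is at most
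$\omega_X(t)$. Conversely, take two pairs as in Definition \ref{moduli}. If $f,g$
are independent, use $N=\ker f\cap\ker g$. If $g=\pm f$, then $y=\pm x$, and any
closed $N\subset\ker f$ of codimension two in $X$ will do.

(2) Two unit vectors at distance $d$ in a space of dimension at least two are
joined by a curve on the sphere of length at most $2d$ \cite{Sc}. If $d\le Kt$,
cut the curve into at most $4K$ arcs of length at most $t$. Doing so in $X/N$ and
in $X^*$ gives the first assertion. The second follows because $\lambda(2)=2$.

(3) Put $D=(f-g)(x-y)$. This is the sum of the nonnegative numbers $f(x-y)$ and
$g(y-x)$. The distance in question equals
$$
\sup\{(af+bg)(x-y):\|af+bg\|\le1\},
$$
which gives the left inequality. If $D>1$, the right one is trivial. If $D\le1$,
then $\|f+g\|\ge1+g(x)\ge1\ge\|f-g\|/2$. By \eqref{two}, the coefficients in the
supremum satisfy $|a|,|b|\le4/\|f-g\|$, and the right inequality follows.

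(4) We may assume $u\ne0$ and $t<1/4$. Let $f$ norm $z$, let $g$ norm $u$, and put
$f_\pm=f\pm2tg$. Let $x_\pm$ be the unit vector normed by $\hat f_\pm$. Then
$$
2+2t\|u\|\le f_+(z+u)+f_-(z-u)\le f_+(x_+)+f_-(x_-)\le2+2t\|x_+-x_-\|.
$$
Since $\|\hat f_+-\hat f_-\|\le8t$ by \eqref{hat}, we get $\|u\|\le\eta_X(8t)$.
\end{proof}

From now on, part (2) is used without comment to move absolute constants out of
the arguments of $\omega$, $\eta$, $\Omega$ and $\Phi$.

\begin{lem}\label{twosub}
Let $M,N\subset X$ be closed subspaces and let $r,s\in B_X$ satisfy
$\pi_Mr=\pi_Ns=0$. If $t,\eps>0$, $\dist(r-s,M)\le t$ and $\delta(M,N)\le\eps$,
then $\|r-s\|\lesssim\omega_X(t)+\eta_X(\eps)$.
\end{lem}

\begin{proof}
If $s\ne0$, let $g\in N^\perp$ norm $s$. Then $|g(m)|\le\eps\|m\|$ on $M$. The
vectors $u=\frac12\pi_M\hat s$ and $z=\hat s-u$ satisfy $\|z\pm u\|\le1$ and
$\|z\|\ge g(z)\ge1-\eps\|u\|$. Lemma \ref{basic}(4) gives
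$\|\pi_Ms\|\le2\eta_X(8\eps)$, and this also holds for $s=0$.

We may assume $t\le2$. Put $\xi=r+M$, $\zeta=s+M$ and
$a=\max\{\|\xi\|,\|\zeta\|\}\le1$. Then
$r-s+\pi_Ms=\sigma_M\xi-\sigma_M\zeta$. If $\xi$ or $\zeta$ vanishes, this vector
has norm at most $t$. Otherwise homogeneity, \eqref{hat} and Lemma \ref{basic}
bound its norm by $t+a\,\omega_X(2t/a)\le12\,\omega_X(t)$.
\end{proof}

\begin{lem}\label{upper}
Let $0<\eps\le1$, let $S,T\in CR(X,Y)$ satisfy $\gamma(S),\gamma(T)\ge1$ and
$\|S-T\|\le\eps$, and let $b,\bar b\in B_Y$ satisfy $\|b-\bar b\|\le\eps$. Put
$x=T^Mb$, $z=S^M\bar b$, $r=b-Tx$ and $s=\bar b-Sz$. Then
$$
\|r-s\|\lesssim\Omega_Y(\eps),\qquad
\|x-z\|\lesssim\eta_X(\eps)+\omega_X(\eps+\|r-s\|)\lesssim\Phi_{X,Y}(\eps).
$$
\end{lem}

\begin{proof}
We have $\|x\|,\|z\|\le2$, $\|r\|,\|s\|\le1$ and
\begin{equation}\label{res}
r-s=(b-\bar b)+(S-T)z+T(z-x).
\end{equation}
So $\dist(r-s,\Ran(T))\le3\eps$. Lemma \ref{twosub} for the two ranges, together
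with \eqref{gap}, gives the first estimate. By \eqref{res} again,
$\dist(x-z,\Ker(T))\le\|T(x-z)\|\le\|r-s\|+3\eps$. Now apply Lemma \ref{twosub} to
$x/2$, $z/2$ and the two kernels.
\end{proof}

The next lemma realizes the loss $\Omega_Y$ by moving a two-dimensional range.

\begin{lem}\label{plane}
Let $0<\eps\le1/18$. There are $m,w,b\in Y$ and a linear map $U$ from the plane
$E=\operatorname{span}\{m,w\}$ into $Y$ such that
\begin{enumerate}
\item[$(1)$] $\Omega_Y(\eps)\lesssim\|m\|\le3$, $\|b\|\le2$, and
$\|\alpha w+\beta m\|\asymp|\alpha|+|\beta|\,\|m\|$ for all real $\alpha,\beta$;
\item[$(2)$] $\|Uy-y\|\le9\eps\|y\|$ for $y\in E$;
\item[$(3)$] $\pi_Eb=w$ and $\pi_{UE}b=U(w-m)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\lambda=\max\{\omega_Y(\eps),\eta_Y(\eps)\}$. We first find
$(y_1,f),(y_2,g)\in\Pi(Y)$ and $m$ such that, with $e=y_2-y_1-m$,
\begin{equation}\label{m}
f(m)=0,\qquad|g(m)|\le\eps\|m\|,\qquad\|e\|\le2\eps,\qquad\|m\|\ge\lambda/4.
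\end{equation}
If $\lambda\le8\eps$, take two equal pairs and any $m\in\ker f$ of norm $2\eps$.
Otherwise take pairs with $\|y_1-y_2\|\ge\lambda/2$ that are admissible in the
definition of $\omega_Y(\eps)$ or of $\eta_Y(\eps)$. In the first case choose
$m\in\ker f\cap\ker g$ with $\|e\|\le\eps$. In the second choose
$m=y_2-f(y_2)y_1$, so that $\|e\|=|(f-g)(y_2)|\le\eps$ and $g(m)=(g-f)(m)$. In
both cases \eqref{m} holds. It implies $\|m\|\le3$.

Let $k$ norm $m$, and take a unit vector $w\in\ker f\cap\ker g\cap\ker k$. For
$y=\alpha w+\beta m$ we have $|\beta|\,\|m\|\le\|y\|$ and $|\alpha|\le2\|y\|$. Put
$b=y_1+w$. Then (1) holds.

Let $Py=y-g(y)y_2$, a projection onto $\ker g$ of norm at most 2, and define
$Um=Pm$ and $Uw=w-Pe$. Then $\|Um-m\|\le\eps\|m\|$ and $\|Uw-w\|\le4\eps$, which
gives (2). Finally $E\subset\ker f$, $UE\subset\ker g$, and
$$
b-w=y_1,\qquad b-U(w-m)=y_1+P(y_2-y_1)=g(y_1)y_2.
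$$
Since $f$ norms $y_1$ and $g$ norms $y_2$, this proves (3).
\end{proof}

\begin{thm}\label{exact}
Let $X$ and $Y$ be infinite-dimensional, reflexive and strictly convex. Then
$$
W_{X,Y}(\eps)\asymp\eta_X(\eps)+\omega_X\big(\omega_Y(\eps)+\eta_Y(\eps)\big)
\qquad(0<\eps\le1).
$$
The lower bound remains true if the supremum in \eqref{W} is restricted to pairs
of equal rank at most two whose norms are bounded by a suitable absolute constant.
\end{thm}

\begin{proof}
The upper bound is Lemma \ref{upper} with $\bar b=b$.

Let $(x,f),(y,g)\in\Pi(X)$ with $\|f-g\|\le\eps$, and let $b\in Y$ be a unit
vector. The operators $T=f(\cdot)b$ and $S=g(\cdot)b$ have norm and reduced
minimum modulus 1, and $T^Mb=x$, $S^Mb=y$. Hence $W_{X,Y}(\eps)\ge\eta_X(\eps)$.

For the other term let $\eps\le1/18$, take the objects of Lemma \ref{plane}, and
put $\tau=\|m\|/9\le1/3$. By Lemma \ref{basic}(1) there are a closed subspace
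$N\subset X$ of codimension two and unit vectors $\xi_1,\xi_2\in X/N$ with
$\|\xi_1-\xi_2\|\le\tau$ and $\|\sigma_N\xi_1-\sigma_N\xi_2\|\ge\omega_X(\tau)/2$.
Choose a unit vector $\zeta\in X/N$ with $\|\zeta-\xi_1\|=2\tau$. For one
$\xi\in\{\xi_1,\xi_2\}$ we have
$$
\tau\le\|\xi-\zeta\|\le3\tau\le1,\qquad
\|\sigma_N\xi-\sigma_N\zeta\|\ge\omega_X(\tau)/4.
$$
Define a linear map $L\colon X/N\to E$ by $L\xi=w$ and $L\zeta=w-m$. Let
$v=\alpha\xi+\beta(\xi-\zeta)$. As $\|\xi+\zeta\|\ge1$, inequality \eqref{two}
gives $|\beta|\,\|\xi-\zeta\|\le2\|v\|$, and then $|\alpha|\le3\|v\|$. Therefore
$$
\|v\|\asymp|\alpha|+|\beta|\tau\asymp\|\alpha w+\beta m\|=\|Lv\|.
$$
Put $Tx=L(x+N)$ and $S=UT$. Both operators have kernel $N$. Their norms and
reduced minimum moduli are $\asymp1$, and $\|S-T\|\lesssim\eps$. By Lemma
\ref{plane}(3), $T^Mb=\sigma_N\xi$ and $S^Mb=\sigma_N\zeta$. Thus
$$
\|S^M-T^M\|\ge\omega_X(\tau)/8\gtrsim\omega_X(\Omega_Y(\eps)).
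$$
To meet the normalization in \eqref{W} for any $\eps\le1$, carry out this
construction with a small absolute multiple of $\eps$, and multiply $S$ and $T$ by
an absolute constant.
\end{proof}

\begin{cor}\label{lip}
The Lipschitz estimate $W_{X,Y}(\eps)=O(\eps)$ holds if and only if there is $c>0$
such that
\begin{equation}\label{mono}
(f-g)(x-y)\ge c\,\|f-g\|\,\|x-y\|\quad\text{and}\quad\|f-g\|\ge c\,\|x-y\|
\end{equation}
whenever $(x,f)$ and $(y,g)$ both belong to $\Pi(X)$ or both belong to $\Pi(Y)$.
In that case $X$ and $Y$ are isomorphic to Hilbert spaces.
\end{cor}

\begin{proof}
By Lemma \ref{basic}(2), $\Phi_{X,Y}\gtrsim\Omega_X+\Omega_Y$ on $(0,1]$. So the
estimate holds exactly when all four moduli are $O(\eps)$. By Lemma
\ref{basic}(3), this is \eqref{mono}. Lemma \ref{twosub} with $N=M$ and
homogeneity then show that every $\pi_M$, in either space, is Lipschitz. A
reflexive subspace that is a Lipschitz retract is complemented \cite{Li}. A Banach
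space whose closed subspaces are all complemented is isomorphic to a Hilbert space
\cite{LT1}.
\end{proof}

\begin{rem}
The first condition in \eqref{mono} says that the duality mapping is
$\delta$-monotone on the sphere, in the terminology of \cite{Ko}.
\end{rem}

\section{The best H\"older exponent over all equivalent norms}

We now bound $\omega_X$ and $\eta_X$ from below by isomorphic invariants. Two
points need care. A norm may be least smooth and least convex in different places,
while $\omega_X$ requires both defects near one point. Also, Theorem \ref{exact}
composes the moduli, so we need bounds at every scale and not only along a
sequence.

The first assertion of the following lemma is essentially Pisier's renorming
theorem \cite{Pi}. The second is the simultaneous renorming theorem, for which see
Fang, Hu, Bao and Liu \cite{FHBL}. We include a proof of the version we use.

\begin{lem}\label{renorm}
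Let $Z$ be a Banach space, $p>1$ and $K\ge1$. Suppose that
\begin{equation}\label{Mp}
\E\|G_\infty\|\le K(1+V_p(G))
\end{equation}
for every dyadic martingale $G$ in $Z$. Then $Z$ has an equivalent $p$-smooth
norm. If the given norm is $q$-convex, the new norm can be chosen $q$-convex too.
\end{lem}

\begin{proof}
If no $q$ is given, put $q=2$. Let $L=K+1$ and $R=2^{q+3}qL$. Define
$h(r)=r^q/(qR^{q-1})$ on $[0,R]$, continue $h$ with slope 1, and set
$\varphi(z)=h(\|z\|)$. The function $\varphi$ is even, convex and 1-Lipschitz. Put
$$
\psi(z)=\sup\{\E\varphi(z+G_\infty)-2KV_p(G):G\text{ dyadic}\}.
$$
The expression in braces is at most $\varphi(z)+K-KV_p(G)$. Hence
$\varphi\le\psi\le\varphi+K$, and the supremum may be restricted to $V_p(G)\le1$.
The function $\psi$ is even, convex and 1-Lipschitz. A first step $\pm v$,
followed by almost optimal martingales for $z\pm v$, shows that
$\Delta_v\psi(z)\le2K\|v\|^p$.

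The set $B=\{\psi\le L\}$ lies between $B_Z$ and $\frac R2B_Z$, so it is the unit
ball of an equivalent norm $|\cdot|$. Since $\psi(0)\le L-1$, convexity gives
$|y|-1\le\psi(y)-L$ when $|y|\ge1$. Let $|z|=1$ and let $k$ be a subgradient of
$\psi$ at $z$. Then $\|k\|\le1\le k(z)$. For $w\in\ker k$ we have
$\psi(z+w)\le L+4K\|w\|^p$, and so $|z+w|\le1+4K\|w\|^p$. Any $v$ with
$\|v\|\le1/2$ can be written as $\lambda z+w$ with $w\in\ker k$,
$|\lambda|\le\|v\|$ and $\|w\|\le R\|v\|$. Consequently
$$
|z\pm v|\le(1\pm\lambda)\big(1+4K(2R\|v\|)^p\big).
$$
Averaging over the signs shows that $|\cdot|$ is $p$-smooth.

Now let the given norm be $q$-convex and let $z\pm u\in B$. If $V_p(G)\le1$, then
$\|G_\infty\|\le4K\le R/2$ with probability at least $1/2$. On this event
$z\pm u+G_\infty\in RB_Z$, where $\varphi$ is a multiple of $\|\cdot\|^q$. By Lemma
\ref{known}(1), $\E\Delta_u\varphi(z+G_\infty)\ge c\|u\|^q$, with $c>0$ independent
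of $G,z,u$. Taking the supremum over $G$ yields $\psi(z)\le L-c\|u\|^q$. So $B$
contains $z+c\|u\|^qB_Z$, and $|z|\le1-2c\|u\|^q/R$.
\end{proof}

The next lemma supplies an extremal bounded martingale at each scale. Its proof
is a stopping-time variant of the submultiplicativity method of \cite{Pi}.

\begin{lem}\label{mart}
Let $Z$ be an infinite-dimensional Banach space and $0<t\le1$. There is a
martingale $G$ in $Z$ with $\|d_k\|\le t$ and $\|G_k\|\le3$ for all $k$, and
$$
\E\|G_\infty\|>1+(t/10)^{p_Z}\nu(G).
$$
\end{lem}

\begin{proof}
Suppose not, and put $a=1/t$ and $b=(10a)^{p_Z}$. After rescaling,
\begin{equation}\label{one}
\E\|G_\infty\|\le a(1+\nu(G)/b)\quad\text{whenever all }\|d_k\|\le1
\text{ and }\|G_k\|\le3a.
\end{equation}
We claim that, for every $j\ge0$,
\begin{equation}\label{iter}
\E\|G_\infty\|\le(9a)^j(1+\nu(G)/b^j)\quad\text{whenever all }\|d_k\|\le1.
\end{equation}
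For $j=0$ this is the triangle inequality. Assume it for $j$, and let $G$ have
length $\ell$. Put $\tau_0=0$. Let $\tau_i$ be the first $k>\tau_{i-1}$ with
$\|G_k-G_{\tau_{i-1}}\|\ge2a$, or $\ell$ if there is none. Then $H_i=G_{\tau_i}$,
$0\le i\le\ell$, is a martingale with $H_\infty=G_\infty$ and with steps of norm
at most $3a$. The expected number of nonempty blocks $(\tau_{i-1},\tau_i]$ is
$\mu=\sum_i\mathbb P(\tau_{i-1}<\ell)$, and $\nu(H)\le\mu$.

On each atom of $\mathcal F_{\tau_{i-1}}$ inside $\{\tau_{i-1}<\ell\}$, inequality
\eqref{one} applies conditionally to the $i$th block. Every active step of $G$
belongs to exactly one block. Every nonempty block except the last has an
increment of norm at least $2a$. Summation gives
$$
2a(\mu-1)\le\sum_i\E\|H_i-H_{i-1}\|\le a(\mu+\nu(G)/b),
$$
so $\mu\le2+\nu(G)/b$. The induction hypothesis for $H/(3a)$ now yields
$\E\|G_\infty\|\le3a(9a)^j(3+\nu(G)/b^{j+1})$. This proves \eqref{iter}.

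Choose $p>p_Z$ such that $\Lambda=b^{1/p}>9a$. Given a dyadic martingale $G$, let
$G^{(j)}$, $j\ge0$, keep only the steps with
$\Lambda^{-j-1}<\|d_k\|\le\Lambda^{-j}$. This is a martingale, and
$\nu(G^{(j)})\le b^{j+1}V_p(G)$. Applying \eqref{iter} to $\Lambda^jG^{(j)}$ gives
$$
\E\|G^{(j)}_\infty\|\le(9a/\Lambda)^j(1+bV_p(G)).
$$
The steps of norm greater than 1 contribute at most $V_p(G)$. Summing over $j$, we
obtain \eqref{Mp} for some $K$. By Lemma \ref{renorm}, $Z$ has an equivalent
$p$-smooth norm, which contradicts $p>p_Z$.
\end{proof}

\begin{lem}\label{dual}
Let $Z$ be reflexive and infinite-dimensional, let $\psi\colon Z\to\mathbb R$ be
convex and $1$-Lipschitz, and let $h,s>0$. If $\Delta_u\psi(z)\ge h$ whenever
$\|z\|\le1$ and $\|u\|=s$, then $s\ge h^{1/q_Z}/20$.
\end{lem}

\begin{proof}
The hypotheses force $h\le s$. Assume $\psi(0)=0$ and define
$\psi^*(f)=\sup_{z\in B_Z}(f(z)-\psi(z))$ on $Z^*$. This function is convex and
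continuous, and $|\psi^*(f)-\|f\||\le1$. For $z\pm u\in B_Z$, the average of the
two numbers $(f\pm g)(z\pm u)-\psi(z\pm u)$ is
$$
f(z)-\psi(z)+g(u)-\Delta_u\psi(z).
$$
Let $\|g\|\le h/s$. If $\|u\|\le s$, then $g(u)\le h$. If $\|u\|>s$, convexity
gives $\Delta_u\psi(z)\ge h\|u\|/s\ge g(u)$. Hence $\Delta_g\psi^*(f)\le h$ for all
$f$.

Take $G$ from Lemma \ref{mart} for $Z^*$ and $t=h/(2s)$, and put $r=p_{Z^*}$. By
\eqref{tele},
$$
2\Big(\frac h{20s}\Big)^r\nu(G)<2\E\|G_\infty\|-2
\le\E\psi^*(2G_\infty)-\psi^*(0)\le2h\,\nu(G).
$$
Since $1-1/r=1/q_Z$, the assertion follows.
\end{proof}

\begin{prop}\label{lower}
For $0<t\le1$ we have $\omega_X(t)\gtrsim t^{p_X/q_X}$ and
$\eta_X(t)\gtrsim t^{1/(q_X-1)}$.
\end{prop}

\begin{proof}
Fix $(x_0,f_0)\in\Pi(X)$. Put $Z=\ker f_0$ and $\varphi(z)=\|x_0+z\|$ for $z\in Z$.
As subgradients we use restrictions of norming functionals. Points
$x,y\in x_0+Z$ have norm at least 1. Applying $f_0$ to $\hat x-\hat y$ shows that
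$|\,\|x\|^{-1}-\|y\|^{-1}|\le\|\hat x-\hat y\|$. It follows that
\begin{equation}\label{chart}
\|x-y\|\le240\,\|\hat x-\hat y\|\qquad(x,y\in x_0+Z,\ \|x\|,\|y\|\le15).
\end{equation}
Let $s=1000\,\omega_X(48t)$. If $s>1$, then $\omega_X(t)\gtrsim1$ and the first
estimate holds. So assume $s\le1$. Then $48t<2$, and Lemma \ref{basic}(2) gives
$s\ge24t$. We claim that, for $z,u,v\in Z$,
\begin{equation}\label{compare}
D_\varphi(z;v)\le2\Delta_u\varphi(z)\qquad
(\|z\|\le13,\ \|u\|=s,\ \|v\|\le4t).
\end{equation}
This compares two unrelated directions at the same point.

Let $x=x_0+z$, and let $f$ be the chosen functional that norms $x$. Write
$D(w)=D_\varphi(z;w)=\|x+w\|-f(x+w)$ and $H=\max\{D(u),D(-u)\}$. Then
$H\le2\Delta_u\varphi(z)$. Also $H>0$, since otherwise $f$ would norm both $x$ and
$x+u$, contrary to strict convexity and \eqref{chart}. Suppose that $D(v)>H$. The
function $D$ is convex and $v=\frac23(\frac12u+\frac32v)+\frac13(-u)$. Hence
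$D(\frac12u+\frac32v)>H$, whereas $D(\frac12u)\le H/2$. So there is
$\tau\in(0,3/2)$ such that $w=\frac12u+\tau v$ satisfies $D(w)=H$. Note that
$s/4\le\|w\|\le1$.

Let $g$ norm $y=x+w$, and put $k=g-f$. Then $k(y)=H$, so $k\ne0$. Moreover
$k(x+u)\le D(u)\le k(y)$, which means $k(u)/2\le\tau k(v)$. Thus
$k(w)\le2\tau k(v)\le12t\|k\|$. As $\|x\|,\|y\|\ge1$,
$$
(g-f)(\hat y-\hat x)\le(\|y\|-f(y))+(\|x\|-g(x))=k(w)\le12t\|g-f\|.
$$
Lemma \ref{basic}(3) gives $\|\hat y-\hat x\|\le\omega_X(48t)=s/1000$. Now
\eqref{chart} gives $\|w\|\le0.24\,s$, a contradiction. This proves
\eqref{compare}.

Take $G$ from Lemma \ref{mart} for $Z$ and $t$. Clearly $\nu(G)>0$. Average
$\varphi$ along the martingale:
$$
\psi(z)=\frac1{\nu(G)}\sum_k\E\big[1_{A_k}\varphi(z+4G_{k-1})\big].
$$
The function $\psi$ is convex and 1-Lipschitz. For $\|z\|\le1$ and $\|u\|=s$,
\eqref{compare} and \eqref{tele} give
$$
2\nu(G)\Delta_u\psi(z)\ge\E\varphi(z+4G_\infty)-\varphi(z)
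\ge4\E\|G_\infty\|-4>4(t/10)^{p_X}\nu(G).
$$
By Lemma \ref{dual}, $s\ge(t/10)^{p_X/q_X}/20$. This is the first estimate.

For the second, let $Z=\{k\in X^*:k(x_0)=0\}$ and $\varphi(k)=\|f_0+k\|\ge1$. Let
$k,v\in Z$ with $\|v\|\le2t$, and put $f=f_0+k$. Let $x$ and $y$ be the unit
vectors at which $f$ and $f+v$ attain their norms. With $x$ as subgradient,
\eqref{hat} gives
$$
D_\varphi(k;v)=(f+v)(y-x)\le v(y-x)\le2t\,\eta_X(4t).
$$
Take $G$ from Lemma \ref{mart} for this $Z$, and put $r=p_{X^*}$. By \eqref{tele},
$$
2(t/10)^r\nu(G)<\E\varphi(2G_\infty)-\varphi(0)\le2t\,\eta_X(4t)\,\nu(G).
$$
So $\eta_X(4t)\ge t^{r-1}/100$, and $r-1=1/(q_X-1)$.
\end{proof}

Put
$$
\theta(p_1,q_1;p_2,q_2)=\min\Big\{\frac1{q_1-1},\ \frac{p_1p_2}{q_1q_2},\
\frac{p_1}{q_1(q_2-1)}\Big\},\qquad\Theta(X,Y)=\theta(p_X,q_X;p_Y,q_Y).
$$

\begin{thm}\label{exponent}
Let $X$ and $Y$ be infinite-dimensional, reflexive and strictly convex. The
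following estimates hold for $0<\eps\le1$.
\begin{enumerate}
\item[$(1)$] $W_{X,Y}(\eps)\gtrsim\eps^{\Theta(X,Y)}$. In particular,
$W_{X,Y}(\eps)\gtrsim1$ unless both spaces are superreflexive.
\item[$(2)$] If $X$ is $p_1$-smooth and $q_1$-convex, and $Y$ is $p_2$-smooth and
$q_2$-convex, where $1<p_i\le2\le q_i<\infty$, then
$W_{X,Y}(\eps)\le C\eps^{\theta(p_1,q_1;p_2,q_2)}$ with $C$ independent of $\eps$.
\item[$(3)$] If $0<\theta_0<\Theta(X,Y)$, there are equivalent uniformly convex
norms on $X$ and $Y$ for which $W_{X,Y}(\eps)\le C\eps^{\theta_0}$ with $C$
independent of $\eps$.
\end{enumerate}
Thus $\Theta(X,Y)$ is the supremum of the exponents $\theta_0\ge0$ such that
$W_{X,Y}(\eps)=O(\eps^{\theta_0})$ for some equivalent strictly convex norms.
\end{thm}

\begin{proof}
(1) Insert Proposition \ref{lower}, for $X$ and for $Y$, into Theorem \ref{exact}.
If one space is not superreflexive, then $\Theta(X,Y)=0$ by Lemma \ref{known}(3).

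(2) Let $X$ be $p$-smooth and $q$-convex, and let $(x,f),(y,g)\in\Pi(X)$. The
number $D=(f-g)(x-y)=4-(f+g)(x+y)$ satisfies
$$
D\ge4\delta_X(\|x-y\|)\ge c\|x-y\|^q,\qquad
D\ge4\delta_{X^*}(\|f-g\|)\ge c\|f-g\|^{p/(p-1)}.
$$
For pairs admissible in $\omega_X(t)$ we have $D\le t\|f-g\|$. The second
inequality gives $D\le Ct^p$, and the first then gives $\omega_X(t)\le Ct^{p/q}$.
For pairs admissible in $\eta_X(t)$ we have $D\le t\|x-y\|$, so
$\eta_X(t)\le Ct^{1/(q-1)}$. Use these bounds for both spaces in Theorem
\ref{exact}.

(3) Both spaces are superreflexive. Choose $1<p_1<p_X$, $q_X<q_1<\infty$,
$1<p_2<p_Y$ and $q_Y<q_2<\infty$ with $\theta(p_1,q_1;p_2,q_2)\ge\theta_0$. For an
equivalent $p_1$-smooth norm on $X$, iteration of Lemma \ref{known}(1) gives
$\E\|G_\infty\|^{p_1}\le CV_{p_1}(G)$ for dyadic $G$. Hence \eqref{Mp} holds with
$p=p_1$ for every equivalent norm, in particular for a $q_1$-convex one. Lemma
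\ref{renorm} provides a norm with both properties. Treat $Y$ in the same way and
apply (2).
\end{proof}

\begin{rem}
The upper bound $\omega_X(t)\le Ct^{p/q}$ is a form of Bj\"ornest{\aa}l's estimate
for metric projections \cite{Bj}. The upper bound for $\eta_X$ is the familiar
H\"older continuity of the duality mapping of $X^*$.
\end{rem}

\section{Continuity of the Moore--Penrose metric generalized inverse at a given
operator}

In this section $X$ and $Y$ are reflexive and strictly convex, of any dimension.
If $T_n^M\to T^M$ in norm, then $\inf_n\gamma(T_n)>0$, because
$\gamma(T_n)^{-1}\le\|T_n^M\|$. We determine when this necessary condition is
sufficient.

\begin{defn}
The metric generalized inverse is \emph{stably continuous} at $T\in CR(X,Y)$ if
$\|T_n^M-T^M\|\to0$ whenever $T_n\in CR(X,Y)$, $\|T_n-T\|\to0$ and
$\inf_n\gamma(T_n)>0$.

The space $X$ is \emph{uniformly convex along} a closed subspace $M$ if
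$\pi_Mx_n\to0$ for every bounded sequence with $\|x_n\|-\dist(x_n,M)\to0$.
\end{defn}

The second notion says that almost best approximations are uniformly close to
best ones. It is a version of uniform strong proximinality, cf.\ \cite{DST}.

Suppose that it fails for a sequence $(z_n)$. Along a subsequence, $\|\pi_Mz_n\|$
is bounded below, and hence so is $\|z_n-\pi_Mz_n\|$. Divide by the latter norm,
and shorten the component in $M$ using convexity. This gives $\rho\in(0,1]$ and
vectors such that
\begin{equation}\label{fail}
\|x_n\|=1,\quad\pi_Mx_n=0,\quad m_n\in M,\quad\|m_n\|=\rho,\quad\|x_n+m_n\|\to1.
\end{equation}

\begin{lem}\label{tilt}
Assume \eqref{fail}. For every $0<\eps\le1/4$ there are a unit vector $x$ and a
linear operator $V$ on $X$ with $\|V-I\|\le2\eps$, $Vx=x$, $\pi_Mx=0$ and
$\|\pi_{VM}x\|\ge\rho/8$.
\end{lem}

\begin{proof}
Choose $x=x_n$ and $m=m_n$ with $\|x+m\|\le1+\eps\rho/2$. Let $f\in M^\perp$ norm
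$x$, let $g_0$ norm $m$, and put $g=g_0-g_0(x)f$ and $Vz=z-\eps g(z)x$. Then $Vx=x$
and $\|V-I\|\le2\eps\le1/2$. Also
$$
\|x+\tfrac12Vm\|=\|\tfrac12(x+m)+\tfrac12(1-\eps\rho)x\|\le1-\eps\rho/4.
$$
Write $\pi_{VM}x=-Vm'$ with $m'\in M$. Then
$$
1-\eps\|m'\|\le1-\eps g_0(m')=f(x+Vm')\le\dist(x,VM)\le1-\eps\rho/4.
$$
So $\|m'\|\ge\rho/4$ and $\|Vm'\|\ge\rho/8$.
\end{proof}

\begin{thm}\label{cont}
Let $X$ and $Y$ be reflexive and strictly convex, and let $T\in CR(X,Y)$. The
metric generalized inverse is stably continuous at $T$ if and only if $X$ is
uniformly convex along $\Ker(T)$ and $Y$ is uniformly convex along $\Ran(T)$.
\end{thm}

\begin{proof}
Assume the two geometric conditions. Let $T_n\to T$ with $\inf_n\gamma(T_n)>0$, and
let $b_n\in B_Y$ be arbitrary. The sequences $x_n=T^Mb_n$ and $z_n=T_n^Mb_n$ are
bounded, and we must show that $x_n-z_n\to0$. Since
$\|b_n-T_nz_n\|\le\|b_n-T_nx_n\|$, we have
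$\|b_n-Tz_n\|\le\dist(b_n,\Ran(T))+o(1)$. The condition on $Y$ gives
$$
Tx_n-Tz_n=\pi_{\Ran(T)}(b_n-Tz_n)\to0.
$$
Hence there are $x_n'\in x_n+\Ker(T)$ with $x_n'-z_n\to0$. We also have
$T_n(x_n-z_n)\to0$, so $\dist(x_n,z_n+\Ker(T_n))\to0$. The minimality of $\|z_n\|$
now gives $\|z_n\|\le\|x_n\|+o(1)$. Thus $\|x_n'\|\le\dist(x_n',\Ker(T))+o(1)$. The
condition on $X$ gives $x_n'-x_n=\pi_{\Ker(T)}x_n'\to0$, as required.

Conversely, suppose that $X$ is not uniformly convex along $M=\Ker(T)$. Take $x$
and $V$ from Lemma \ref{tilt}, and put $S=TV^{-1}$ and $b=Tx=Sx$. Then $T^Mb=x$ and
$S^Mb=x-\pi_{VM}x$. So $\|S^M-T^M\|\ge\rho/(8\|T\|)$.

If $Y$ is not uniformly convex along $M=\Ran(T)$, apply the lemma in $Y$ and put
$S=VT$. Then $T^Mx=0$ and $SS^Mx=\pi_{VM}x$. So $\|S^M-T^M\|\ge\rho/(16\|T\|)$.

In both cases $\gamma(S)\ge\gamma(T)/2$, and $S\to T$ as $\eps\to0$. Stable
continuity therefore fails.
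\end{proof}

\begin{defn}
The space $X$ has \emph{property} (S) if $\|x_n-y_n\|\to0$ whenever
$x_n,y_n\in B_X$ and there are unit functionals $f_n$ and $f\in X^*$ with
$$
f_n(x_n)\to1,\qquad f_n(y_n)\to1,\qquad f_n\to f\text{ weakly},\qquad
f(x_n-y_n)\to0.
$$
\end{defn}

If the last of these four hypotheses is deleted, the property becomes uniform
convexity. So uniformly convex spaces have property (S).

\begin{thm}\label{spaces}
For a reflexive strictly convex space $X$ the following are equivalent:
\begin{enumerate}
\item[$(1)$] the metric generalized inverse is stably continuous at the quotient
map $X\to X/M$ for every closed subspace $M\ne X$;
\item[$(2)$] it is stably continuous at the inclusion $M\to X$ for every closed
subspace $M\ne\{0\}$;
\item[$(3)$] $X$ is uniformly convex along every closed subspace;
\item[$(4)$] $X$ has property {\rm(S)}.
\end{enumerate}
These conditions imply that $X$ is superreflexive. If $X$ and $Y$ both satisfy
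them, the metric generalized inverse is stably continuous at every
$T\in CR(X,Y)$.
\end{thm}

\begin{proof}
Closed subspaces and quotients of $X$ are reflexive and strictly convex. Uniform
convexity along $\{0\}$ or along the whole space is automatic. So Theorem
\ref{cont} gives the equivalence of (1), (2) and (3), and the last assertion.

$(4)\Rightarrow(3)$. Assume \eqref{fail}, and let $f_n\in M^\perp$ norm $x_n$. Along
a subsequence, $f_n$ converges weakly to some $f\in M^\perp$. Put
$y_n=(x_n+m_n)/\|x_n+m_n\|$. Then $y_n-x_n-m_n\to0$. Property (S) gives $m_n\to0$,
a contradiction.

$(3)\Rightarrow(4)$. Let $x_n,y_n,f_n,f$ violate (S), and put $v_n=x_n-y_n$. After
passing to a subsequence, $\inf\|v_n\|>0$ and $v_n\to v$ weakly. We have $f(v)=0$
and $f_n(v_n)\to0$. We shall find a closed subspace $M$ such that, along a further
subsequence,
\begin{equation}\label{hump}
\dist(v_n,M)\to0,\qquad\|f_n|_M\|\to0.
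\end{equation}
If a subsequence of $(v_n)$ converges in norm, take $M=\mathbb Rv$. Otherwise
$\liminf\dist(v_n,E)>0$ for every finite-dimensional subspace $E$. In that case we
construct increasing finite-dimensional spaces $E_j\subset X$ and
$F_j\subset E_j^\perp$, starting from $E_0=\mathbb Rv$ and $F_0=\mathbb Rf$.

Let $E_j$ and $F_j$ be given. Since $F_j$ is finite-dimensional and annihilates
$v$, there are vectors $v_n'$ annihilated by $F_j$ with $v_n'-v_n\to0$. Since $f$
annihilates $E_j$, we have $\|f_n|_{E_j}\|\to0$. Moreover $f_n(v_n')\to0$, and the
bounded sequence $(v_n')$ eventually stays away from $E_j$. Hence the norm of $f_n$
on $E_j+\mathbb Rv_n'$ tends to zero. Fix $n$, larger than all indices chosen
before, for which this norm and $\|v_n'-v_n\|$ are less than $2^{-j}$. Put
$E_{j+1}=E_j+\mathbb Rv_n'$. By the Hahn--Banach theorem there is
$f_n'\in E_{j+1}^\perp$ with $\|f_n'-f_n\|<2^{-j}$. Put
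$F_{j+1}=F_j+\mathbb Rf_n'$. This completes the induction. Every $F_j$ annihilates
$M=\overline{\bigcup_jE_j}$, so \eqref{hump} holds along the chosen indices.

Along these indices,
$\dist(x_n,M)\ge f_n(x_n-\pi_Mx_n)\ge f_n(x_n)-2\|f_n|_M\|\to1$. Choose $m_n\in M$
with $m_n-v_n\to0$. Both $x_n$ and $x_n-m_n$ have norm at most $1+o(1)$. By (3),
$\pi_Mx_n\to0$ and $\pi_Mx_n-m_n\to0$. Thus $v_n\to0$, a contradiction.

Finally, suppose that $X$ is not superreflexive. Then no closed subspace of finite
codimension is superreflexive. Uniformly non-square spaces are superreflexive by
James's theorem \cite{Ja}. So, for every $n$, each such subspace contains vectors
$x_n,y_n\in B_X$ with $\|x_n\pm y_n\|>2-1/n$. By Mazur's construction we can choose
them successively so that $(x_n-y_n)$ is a basic sequence. It is weakly null,
because $X$ is reflexive. Let $f_n$ norm $x_n+y_n$, and pass to a weakly convergent
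subsequence of $(f_n)$. Then (S) fails.
\end{proof}

Together with Enflo's renorming theorem \cite{En}, this gives the following.

\begin{cor}
A reflexive Banach space has an equivalent strictly convex norm for which the
metric generalized inverse is stably continuous at all its nonzero quotient maps
if and only if it is superreflexive.
\end{cor}

\begin{rem}
Property (S) is strictly weaker than uniform convexity. Let $e_0,e_1,\dots$ be the
unit basis of $(\ell^2,|\cdot|)$ and let $a=10^{-4}$. For $n\ge1$ put
$u_n=(e_0+e_n)/\sqrt2$, $w_n=(e_0-e_n)/\sqrt2$ and
$$
Q_n(x)=\tfrac12|x|^2+(\tfrac12+a)\langle x,u_n\rangle^2
-\tfrac12(1-\tfrac1n)\langle x,w_n\rangle^2.
$$
This form has eigenvalue $1+a$ on $u_n$, $1/(2n)$ on $w_n$, and $1/2$ on their
orthogonal complement. Let $Q_0(x)=|x|^2$ and $\|x\|^2=\sup_{n\ge0}Q_n(x)$. Then
$|x|^2\le\|x\|^2\le(1+a)|x|^2$. If $Q_n(x)>|x|^2$, then $x/|x|$ is within $1/50$ of
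$u_n$ or $-u_n$. This happens for at most one $n$. So the supremum is attained,
and the norm is strictly convex. It is not uniformly convex, since
$\|u_n+\lambda w_n\|^2=1+a+\lambda^2/(2n)$ for $\lambda^2\le a$.

Let $x_j,y_j,f_j,f$ satisfy the first three hypotheses of (S), with
$\inf\|x_j-y_j\|>0$. Put $z_j=(x_j+y_j)/2$, and let $n_j$ be the least index with
$Q_{n_j}(z_j)=\|z_j\|^2$. The parallelogram law gives $Q_{n_j}(x_j-y_j)\to0$. Hence
$n_j\to\infty$ and, along a subsequence, $x_j-y_j-\lambda w_{n_j}\to0$ for some
$\lambda\ne0$. So $f(x_j-y_j)\to\lambda f(e_0)/\sqrt2$. Regard $f_j$ as a vector of
$\ell^2$. From $|f_j|^2\le1+a$ and $\liminf f_j(z_j/|z_j|)\ge1$ we get
$\limsup\big|f_j-z_j/|z_j|\big|^2\le a$. Thus $f_j$ is eventually within $1/10$ of
$\pm u_{n_j}$, and $|f(e_0)|\ge1/2$. The fourth hypothesis therefore fails, which
proves (S).
\end{rem}

\section{Stability of best approximate solutions of operator equations}

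We return to infinite-dimensional reflexive strictly convex spaces and compare the
problems
\begin{equation}\label{eqs}
\min_{x\in X}\|Tx-b\|\qquad\text{and}\qquad\min_{z\in X}\|\bar Tz-\bar b\|.
\end{equation}
Here $T$ and $\bar T=T+\delta T$ belong to $CR(X,Y)$, and $\bar b=b+\delta b$. Put
$\gamma=\min\{\gamma(T),\gamma(\bar T)\}$ and $\beta=\max\{\|b\|,\|\bar b\|\}$, and
assume $\beta>0$.

\begin{thm}\label{equations}
Let $0<\eps\le1$, $\|\delta T\|\le\eps\gamma$ and $\|\delta b\|\le\eps\beta$. Then:
\begin{enumerate}
\item[$(1)$] $\|\bar T^M\bar b-T^Mb\|\lesssim\beta\gamma^{-1}\Phi_{X,Y}(\eps)$;
\item[$(2)$] if $b\in\Ran(T)$, then
$\|\bar T^M\bar b-T^Mb\|\lesssim\beta\gamma^{-1}\Omega_X(\eps)$;
\item[$(3)$] for each solution $z$ of the second problem in \eqref{eqs}, some
solution $x$ of the first satisfies
$\|z-x\|\lesssim\beta\gamma^{-1}\Omega_Y(\eps)+\eps\|z\|$.
\end{enumerate}
\end{thm}

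\begin{proof}
By scaling we may assume $\beta=\gamma=1$. Lemma \ref{upper} with $S=\bar T$ gives
(1). Let $r$ and $s$ be the residuals in that lemma. If $b\in\Ran(T)$, then $r=0$
and $\|s\|\le\|\bar b-\bar TT^Mb\|\le3\eps$, so the lemma gives (2). For any
solution $z$ of the second problem we have $\bar b-\bar Tz=s$, and hence
$T(z-T^Mb)=r-s+\delta b-\delta Tz$. Therefore
$$
\dist(z,T^Mb+\Ker(T))\le\|r-s\|+\eps+\eps\|z\|.
$$
The distance is attained, and $T^Mb+\Ker(T)$ is the solution set of the first
problem. This proves (3).
\end{proof}

\begin{rem}
For inconsistent equations, \cite[Theorem 4.4]{CX1} assumes quasi-additivity and
requires $\bar T$ to have the same kernel and range as $T$. Its bound contains the
term $(\|\bar b\|+\|b\|)/\|\pi_{\Ran(T)}b\|$, which does not vanish with the
perturbation. Theorem \ref{equations} needs none of these assumptions, and Theorem
\ref{exact} shows that estimate (1) is optimal up to an absolute factor.
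\end{rem}

\begin{cor}
Let $1<p<\infty$, let $X$ be $\ell^p$ or $L^p[0,1]$, and put
$$
\theta_p=\frac{p^2}4\quad(p\le2),\qquad\theta_p=\frac2{p(p-1)}\quad(p\ge2).
$$
\begin{enumerate}
\item[$(1)$] For $Y=X$, under the hypotheses of Theorem \ref{equations},
$$
\|\bar T^M\bar b-T^Mb\|\le C_p\,\beta\gamma^{-1}\eps^{\theta_p}.
$$
\item[$(2)$] No choice of equivalent strictly convex norms on the domain and the
target makes this estimate valid with a larger exponent.
\item[$(3)$] For the usual norm there is a single $T\in CR(X,X)$ with
$\gamma(T)\ge1$ and the following property. For every $0<\eps\le1$, some
$\bar T\in CR(X,X)$ satisfies $\gamma(\bar T)\ge1$, $\|\bar T-T\|\le\eps$ and
$\|\bar T^M-T^M\|\gtrsim\eps^{\theta_p}$.
\end{enumerate}
\end{cor}

\begin{proof}
The usual norm is $\min\{p,2\}$-smooth and $\max\{p,2\}$-convex. These exponents
are also the best type and cotype of $X$, so they equal $p_X$ and $q_X$
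\cite[Section 1.e]{LT2}. Hence $\Theta(X,X)=\theta_p$. Assertions (1) and (2) follow
from Theorems \ref{exact}, \ref{exponent} and \ref{equations}.

For (3), Theorems \ref{exact} and \ref{exponent} give uniformly bounded operators
$S_j,T_j$, $j\ge0$, with reduced minimum moduli at least 1, such that
$\|S_j-T_j\|\le2^{-j}$ and $\|S_j^M-T_j^M\|\gtrsim2^{-j\theta_p}$. Identify $X$
isometrically with the $\ell^p$-sum of countably many copies of itself, and put
$T=\bigoplus_jT_j$. Given $\eps$, choose $j$ with $\eps/2<2^{-j}\le\eps$, and obtain
$\bar T$ by replacing $T_j$ with $S_j$. Both sums have reduced minimum modulus at
least 1. Their metric generalized inverses act coordinatewise, because both
minimizations defining them split over the coordinates. Thus
$\|\bar T^M-T^M\|\ge\|S_j^M-T_j^M\|\gtrsim\eps^{\theta_p}$.
\end{proof}

\end{document}
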